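# Learning with Approximate Differential Privacy: The Complete Phase Diagram in δ

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a problem can be learned under $(\epsilon,\delta)$-differential privacy depends on how fast $\delta$ must decay with the sample size $n$. Wang, Lei and Fienberg showed that a phase transition occurs in Vapnik's general learning setting, and asked where it lies.

We determine the whole phase diagram. Every learnable problem with a bounded loss is of exactly one of four types. It can be learned with $\delta=0$; or exactly when $\delta\ge e^{-O(n)}$; or exactly when $\delta\ge e^{-o(n)}$; or exactly when $\liminf n\delta\ge\lambda$, for a critical constant $\lambda\in(1,\infty]$ of the problem. Every type and every such $\lambda$ occurs. In particular, $\delta=1/n$ learns the same problems as $\delta=e^{-n/\log n}$, while $\delta=1.001/n$ learns strictly more, and every further increase of the constant enlarges the class again. The finite critical constants arise from location estimation on graphs of large girth and cannot occur in binary classification. We also show that, for subexponential $\delta$, the limiting minimax risk is a convex function of $n\delta$ alone.

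## 1 Introduction

Users of $(\epsilon,\delta)$-differential privacy (DP) are advised to keep $\delta$ well below $1/n$, because a $\delta$ of that order allows an algorithm to publish a few records (Dwork and Roth, 2014). This leaves many choices. Some work requires $\delta=o(1/n)$, some requires $\delta=n^{-2}$, and some requires a negligible or exponentially small $\delta$. Each convention defines its own class of privately learnable problems.

This paper answers the following question: *Which choices of $\delta$ learn which problems?*

Wang, Lei and Fienberg (2016) raised the question in the general learning setting. They showed that every learnable problem stays learnable when $\delta=\omega(1/n)$, and that some do not when $\delta$ is about $\exp(-n^2\log n)$. They left the location of the transition open. We show that there are two isolated transitions, at the two ends of the exponential scale, and then a continuum of transitions that begins exactly at $\delta=1/n$.

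**Our Contributions.**

1. We find all possible sets of rates $\delta(n)$ at which a problem can be learned (Theorem 3). No regularity of the sequence $\delta(n)$ is assumed. The classes of learnable problems form the following strictly increasing chain.

| Rate $\delta(n)$ | Learnable problems |
|---|---|
| $e^{-\omega(n)}$ | the same as under pure DP |
| $e^{-\Theta(n)}$ | one larger class |
| from $e^{-o(n)}$ up to $(1+o(1))/n$ | one larger class |
| $C/n$ with $1<C<\infty$ | a different class for every $C$ |
| $\omega(1/n)$ | all learnable problems |

2. For every $\lambda>1$ we construct a problem that is learnable if and only if $\liminf n\delta(n)\ge\lambda$ (Theorem 12). So the constant $1$ in the rule "$\delta\le1/n$" is an exact threshold for learnability.

3. We show that, for subexponential rates, the limiting minimax risk does not depend on $\epsilon$ and is a convex function $\varphi$ of $n\delta$ (Theorem 4). It always satisfies $\varphi(0)\le\sqrt{8\varphi(1)}$.

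4. We explain why two of the phases are absent from binary classification (Corollary 10). A learnable class of infinite Littlestone dimension, such as thresholds on $[0,1]$, is agnostically learnable under privacy if and only if $n\delta\to\infty$.

Our results concern consistency and limiting risk. We do not optimize sample size or running time.

**Related work.** Beimel, Nissim and Stemmer (2013a) characterized pure private PAC learning through a data-independent distribution over hypotheses, and noted that their argument tolerates a sufficiently small exponential $\delta$. Lemma 9 is their argument for general losses. They also separated pure from approximate privacy (2013b). Our suppression of low counts is a form of their stability technique.

Bun, Nissim, Stemmer and Vadhan (2015) ruled out proper learning of thresholds for $\delta\le1/(50n^2)$. Alon, Livni, Malliaris and Moran (2019) ruled out every class of infinite Littlestone dimension for $\delta=O(1/(n^2\log n))$. Moran, Shlimovich and Yan (2026) gave online learnable partial classes that resist $(1,1/(4n))$-DP. These results give rates at which particular problems are hard, but do not classify the rates.

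In the other direction, Bun et al. (2023) amplified a small inverse polynomial $\delta$ to a negligible one for tasks with finite output spaces. The closest technical work is that of Dharangutte and Sanyal (2027), who characterize the sample complexity of private realizable binary classification on finite domains. Our Lemma 5 combines their common-mass inequality with the geometric weights of their truncated exponential mechanism, which builds on Linder et al. (2025). We reprove it for general output spaces and claim no novelty for it, or for the possibility of amplifying $\delta$.

Our lower bound adapts the Ramsey argument for interior points (Bun, 2016; Alon et al., 2019). Nissim, Stemmer and Vadhan (2016) earlier reduced interior points to locating a cluster. The choice of graphs is suggested by the fact that trees have property A while regular graphs of degree at least three and growing girth do not (Willett, 2011). Diluting a sample with uninformative records is a standard device, used in a related way by Alon, Bassily and Moran (2019).

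## 2 Background

### 2.1 Learnability under the General Learning Setting

A problem consists of a sample space $\mathcal Z$, a hypothesis space $\mathcal H$ with a countably generated $\sigma$-algebra, and a jointly measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. To cover improper learning, we compare with a nonempty benchmark class $\mathcal H_0\subseteq\mathcal H$. Wang et al. take $\mathcal H_0=\mathcal H$, and so do all examples in Section 4.

For a distribution $\mathcal D$ on $\mathcal Z$, let
$$R_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad R^*_{\mathcal D}=\inf_{h\in\mathcal H_0}R_{\mathcal D}(h),\qquad G_{\mathcal D,t}=\{h:R_{\mathcal D}(h)\le R^*_{\mathcal D}+t\}.$$
When $\mathcal D$ is the empirical distribution of a data set $Z$, we write $\hat R(h,Z)$, $\hat R^*(Z)$ and $G_{Z,t}$.

An $n$-sample algorithm $\mathcal A$ is a Markov kernel from $\mathcal Z^n$ to $\mathcal H$, and $\mathcal A(Z)$ denotes its output law. Its error is
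$$\operatorname{err}(\mathcal A)=\sup_{\mathcal D}\ \mathbb E_{Z\sim\mathcal D^n}\,\mathbb E_{h\sim\mathcal A(Z)}\big(R_{\mathcal D}(h)-R^*_{\mathcal D}\big)_+ .$$
A problem is *learnable* if it has algorithms of arbitrarily small error.

### 2.2 Differential privacy

Two data sets are *neighbors* if they differ in one record. An algorithm is $(\epsilon,\delta)$-DP if $\mathcal A(Z)(E)\le e^\epsilon\mathcal A(Z')(E)+\delta$ for all neighbors $Z,Z'$ and all measurable $E$. Let $\operatorname{Err}_n(\epsilon,\delta)$ be the infimum of the error over $(\epsilon,\delta)$-DP $n$-sample algorithms.

**Definition 1 (Admissible rates).** A *rate* is any sequence $\delta(n)\in[0,1]$. It is *admissible with budget* $\epsilon$ if $\operatorname{Err}_n(\epsilon,\delta(n))\to0$. It is *admissible* if this holds for some $\epsilon<\infty$. With $\log(1/0)=\infty$, put
$$c(\delta)=\liminf_{n\to\infty} n\delta(n),\qquad s(\delta)=\limsup_{n\to\infty}\frac1n\log\frac1{\delta(n)} .$$

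A problem is $\Delta$-approximately privately learnable in the sense of Wang et al. exactly when the family $\Delta$ contains an admissible rate. Note that $c(\delta)>0$ implies $s(\delta)=0$.

We use four standard facts about an $(\epsilon,\delta)$-DP $n$-sample algorithm $\mathcal A$.

- **Group privacy.** If $Z,Z'$ differ in at most $k$ records, then $\mathcal A(Z')(E)\ge e^{-k\epsilon}\mathcal A(Z)(E)-n\delta$.
- **Subsampling** (Balle, Barthe and Gaboardi, 2018). Running $\mathcal A$ on $n$ of $N$ records, drawn without replacement, is $\big(\log(1+\frac nN(e^\epsilon-1)),\frac nN\delta\big)$-DP. The error does not change.
- **Dilution.** Suppose each record is independently kept with probability $\theta$ and otherwise replaced by a draw from a fixed distribution. Running $\mathcal A$ on the result is $(\epsilon,\theta\delta)$-DP. To see this, condition on whether the differing record is kept.
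- **Stability** (Wang et al., 2016, Section 6 and Appendix A.2). If $\mathcal H_0=\mathcal H$ and the expected excess empirical risk of $\mathcal A$ is at most $\xi$ on every data set, then $\operatorname{err}(\mathcal A)\le\xi+e^\epsilon-1+\delta$.

Our algorithms sample from normalized finite measures. The next lemma, proved in Appendix A.1, is the usual analysis of the exponential mechanism (McSherry and Talwar, 2007) with an additive slack.

**Lemma 2.**

(a) Suppose finite measures $\nu_Z$ satisfy $\nu_Z(\mathcal H)\ge m>0$ and $\nu_Z(E)\le e^a\nu_{Z'}(E)+b$ for all neighbors and all $E$, where $a,b\ge0$. Then $Z\mapsto\nu_Z/\nu_Z(\mathcal H)$ is $(2a+b/m,\ b/m)$-DP.

(b) Let $f$ be bounded, and let a measure $\pi$ satisfy $\pi(\mathcal H)\le W$ and $\pi\{f\le f_0\}\ge m>0$. If $h$ is drawn proportionally to $e^{-\beta f}\pi$ with $\beta>0$, then $\mathbb E(f(h)-f_0)_+\le\beta^{-1}\log(1+W/m)$.

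## 3 Characterization of admissible rates

**Theorem 3 (Phase diagram).** Every learnable problem is of exactly one of the following types.

- **Type I.** Every rate is admissible, including $\delta\equiv0$.
- **Type II.** A rate is admissible if and only if $s(\delta)<\infty$.
- **Type III.** A rate is admissible if and only if $s(\delta)=0$.
- **Type IV$_\lambda$**, for some $\lambda\in(1,\infty]$. A rate is admissible if and only if $c(\delta)\ge\lambda$.

In types I, III and IV$_\lambda$, an admissible rate is admissible with every budget $\epsilon>0$. Every type, including IV$_\lambda$ for each $\lambda\in(1,\infty]$, is realized by a problem with countable $\mathcal Z$ and countable $\mathcal H=\mathcal H_0$.

This section proves the classification. Section 4 constructs the problems.

### 3.1 The limiting risk depends only on $n\delta$

For $0<C<\infty$, define
$$\varphi(C)=\inf\{\operatorname{Err}_n(\epsilon,C/n):\ n\ge1,\ \epsilon<\infty\}.$$
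This function is nonincreasing. Let $\varphi(0)=\lim_{C\downarrow0}\varphi(C)$, and let $\varphi(\infty)$ be the infimum of the error over all algorithms.

**Theorem 4 (Limiting risk).** The function $\varphi$ is convex on $[0,\infty)$ and continuous on $[0,\infty]$. For every rate $\delta$ and every $0<\epsilon<\infty$,
$$\limsup_{n\to\infty}\operatorname{Err}_n(\epsilon,\delta(n))\ \ge\ \varphi(c(\delta)),\tag{1}$$
with equality whenever $s(\delta)=0$. Moreover,
$$\varphi(0)\le\frac{\varphi(C)}{1-C}\qquad\text{for }0<C<1.\tag{2}$$

The proof uses a base measure that changes slowly with the data. For an $n$-sample algorithm $\mathcal A$ and $Z\in\mathcal Z^N$, let
$$\mu_Z=N^{-n}\sum_{I\in[N]^n}\mathcal A(Z_I)\tag{3}$$
be the output law of $\mathcal A$ on $n$ records drawn with replacement.

**Lemma 5 (Privacy ⇒ slowly varying base measure; after Dharangutte and Sanyal, 2027).** Let $\mathcal A$ be $(\epsilon,\delta)$-DP, let $0<\rho<e^{-\epsilon}$, and let $a>0$. For every $N$ there is a kernel of finite measures $(\pi_Z)_{Z\in\mathcal Z^N}$ such that

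1. $\pi_Z\le\mu_Z$;
2. $\pi_Z(G)\ge(1-e^\epsilon\rho)^n\mu_Z(G)-n\delta$ for every measurable $G$;
3. $\pi_Z\le e^a\pi_{Z'}+e^{-a\lfloor\rho N\rfloor}\mu_Z$ for all neighbors $Z,Z'$.

The proof is in Appendix A.2.

*Proof of Theorem 4.* Take two algorithms with parameters $C_1/n_1$ and $C_2/n_2$. Subsample both to a common size $N$, and run the first with probability $\theta$ and the second otherwise. The result has a finite $\epsilon$ and $\delta=(\theta C_1+(1-\theta)C_2)/N$. Its error is at most the corresponding average of the two errors. So $\varphi$ is convex, and hence continuous, on $(0,\infty)$. Continuity at $0$ holds by definition. Continuity at $\infty$ holds because every $n$-sample algorithm is $(0,C/n)$-DP with $C=n$.

If $C>c(\delta)$, then $\delta(n)\le C/n$ infinitely often, so the left side of (1) is at least $\varphi(C)$. Letting $C\downarrow c(\delta)$ proves (1). The case $c(\delta)=\infty$ is immediate.

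Suppose $0<C<c(\delta)$. Subsampling turns any $(\epsilon_0,C/n)$-DP $n$-sample algorithm into an $(\epsilon,\delta(N))$-DP algorithm with the same error, for all large $N$. So the left side of (1) is at most $\varphi(C)$. Letting $C\uparrow c(\delta)$ proves equality when $c(\delta)>0$.

Finally, suppose $c(\delta)=s(\delta)=0$. Let $0<C<1$, and let $\mathcal A$ be an $(\epsilon_0,C/n)$-DP $n$-sample algorithm. Apply Lemma 5 with $a=\epsilon/3$ and with $\rho$ so small that
$$m:=(1-e^{\epsilon_0}\rho)^n-C>0.$$
Let $\mathcal B_N$ sample from $\pi_Z/\pi_Z(\mathcal H)$. By Lemma 2(a), it is $(\epsilon,e^{-\Omega(N)})$-DP for large $N$. Since $s(\delta)=0$, it is $(\epsilon,\delta(N))$-DP for large $N$.

Its output law is at most $\mu_Z/m$. The indices in (3) are distinct except with probability at most $n^2/N$. Hence
$$\operatorname{err}(\mathcal B_N)\le\frac{\operatorname{err}(\mathcal A)+n^2/N}{m}.$$
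Let $N\to\infty$, then let $\rho\to0$, and then take the infimum over $\mathcal A$. The left side of (1) is at most $\varphi(C)/(1-C)$. Letting $C\to0$ proves equality. Combining this bound with (1) for $\delta(n)=e^{-\sqrt n}$ gives (2). ∎

The proof of (1) also works when $\epsilon$ is replaced by arbitrary finite values $\epsilon(n)$.

### 3.2 No transition up to $\delta=1/n$

Inequality (2) says nothing at $C=1$. We reach the endpoint by perturbing the problem.

**Lemma 6 (Learnable at $1/n$ ⇒ learnable at $e^{-o(n)}$).** For every problem, $\varphi(0)\le\sqrt{8\varphi(1)}$.

*Proof.* Fix $z_0\in\mathcal Z$ and $0<\eta<1$. Let $\varphi_\eta$ be the limiting risk for the loss
$$\ell_\eta(h,z)=(1-\eta)\ell(h,z)+\eta\,\ell(h,z_0).$$
Since $|\ell_\eta-\ell|\le\eta$, we have $|\varphi_\eta-\varphi|\le2\eta$.

The $\ell_\eta$-risk under $\mathcal D$ equals the $\ell$-risk under the mixture of $\mathcal D$ and the point mass at $z_0$, with weights $1-\eta$ and $\eta$. Take an $(\epsilon,1/n)$-DP learner for $\ell$, and replace each of its input records by $z_0$ with probability $\eta$. This gives a learner for $\ell_\eta$ with no larger error. By dilution it is $(\epsilon,(1-\eta)/n)$-DP. Thus $\varphi_\eta(1-\eta)\le\varphi(1)$, and (2) gives
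$$\varphi(0)\le2\eta+\varphi_\eta(0)\le2\eta+\frac{\varphi(1)}{\eta}.$$
Take the infimum over $\eta$. ∎

### 3.3 Exponentially small $\delta$

Given base measures $(\pi_Z)_{Z\in\mathcal Z^N}$, consider the mechanism that draws $h$ proportionally to
$$N^{-\hat R(h,Z)/4}\,\pi_Z(dh).\tag{4}$$

**Lemma 7 (Utility).** Fix $t,m>0$ and an $n$-sample algorithm, and define $\mu_Z$ by (3). Suppose that $\pi_Z\le\mu_Z$ and $\pi_Z(G_{Z,t})\ge m$ for all $N$ and all $Z\in\mathcal Z^N$. Then (4) has error at most $t+o(1)$ as $N\to\infty$.

The proof is in Appendix A.3.

**Lemma 8 (One exponential rate ⇒ all exponential rates).** Suppose some rate with $s(\delta)>0$ is admissible. Then there is $\rho>0$ such that, for every $\epsilon'>0$, the rate $e^{-\rho\epsilon'N/4}$ is admissible with budget $\epsilon'$. In particular, every rate $\delta'$ with $s(\delta')<\infty$ is admissible.

*Proof.* Let $\delta$ be admissible with budget $\epsilon$. Choose $b>0$ such that $\delta(n)\le e^{-2bn}$ infinitely often, and define $\rho$ by $1-e^\epsilon\rho=e^{-b}$. This choice does not depend on the target accuracy.

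Fix $t>0$. Choose a large $n$ and an $(\epsilon,e^{-2bn})$-DP $n$-sample algorithm of error at most $t/2$, such that
$$m:=\tfrac12e^{-bn}-ne^{-2bn}>0.$$
Its guarantee for the empirical distribution of $Z$, with Markov's inequality, gives $\mu_Z(G_{Z,t})\ge1/2$. Lemma 5 with $a=\epsilon'/3$ gives base measures with $\pi_Z(G_{Z,t})\ge m$. By Lemma 7, mechanism (4) has error at most $t+o(1)$.

The measures (4) have mass at least $mN^{-1/4}$. They satisfy the hypothesis of Lemma 2(a) with exponent $a+\frac{\log N}{4N}$ and slack $e^{-a\lfloor\rho N\rfloor}$. So (4) is $(\epsilon',e^{-\rho\epsilon'N/4})$-DP for large $N$. Since $t$ was arbitrary, the claim follows. ∎

For still smaller $\delta$, the base measure need not depend on the data. Consider the condition

**(B)** For every $t>0$ there is a probability measure $\mu_t$ on $\mathcal H$ with $\inf_{\mathcal D}\mu_t(G_{\mathcal D,t})>0$.

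**Lemma 9 (Superexponential rate ⇒ pure privacy).** If a rate $\delta$ is admissible with a budget $\epsilon<s(\delta)$, then (B) holds. A problem satisfies (B) if and only if it is of type I.

*Proof.* Choose $b>0$ with $\epsilon+b<s(\delta)$, and fix $t>0$. There are an $n$ with $ne^{-bn}<1/2$ and an $(\epsilon,e^{-(\epsilon+b)n})$-DP $n$-sample algorithm of error at most $t/2$. Let $\mu_t$ be its output law on any fixed data set. Markov's inequality and group privacy give, for every $\mathcal D$,
$$\mu_t(G_{\mathcal D,t})\ge e^{-\epsilon n}\big(\tfrac12-ne^{-bn}\big)>0.$$
This proves the first claim, and shows that type I implies (B).

Conversely, assume (B) and run (4) with $\pi_Z=\sum_{j\ge1}2^{-j}\mu_{1/j}$. By Lemma 2(a), this is $(\frac{\log N}{2N},0)$-DP. Lemma 7 applies for every $t>0$, with the algorithm that ignores its input and samples from this measure. So the error tends to zero. ∎

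In particular, the exponential mechanism with a suitable fixed base measure learns every problem that is learnable under pure privacy.

### 3.4 Proof of the classification

For a learnable problem $\varphi(\infty)=0$, so by continuity we may define
$$\lambda=\min\{C\in[0,\infty]:\varphi(C)=0\}.$$
By Lemma 6, either $\lambda=0$ or $\lambda>1$.

Suppose $\lambda>1$. By (1), every admissible rate has $c(\delta)\ge\lambda$. Conversely, such a rate has $s(\delta)=0$, so Theorem 4 makes it admissible with every budget. The problem is of type IV$_\lambda$.

Suppose $\lambda=0$. By Theorem 4, every rate with $s(\delta)=0$ is admissible with every budget. If no other rate is admissible, the problem is of type III. Otherwise, Lemma 8 makes every rate with $s(\delta)<\infty$ admissible. If no rate with $s(\delta)=\infty$ is admissible, the problem is of type II. If one is, Lemma 9 gives type I, with a budget tending to zero. ∎

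### 3.5 General learning vs. binary classification

Call a distribution $\mathcal D_0$ *neutral* if $R_{\mathcal D_0}$ is constant on $\mathcal H$. In binary classification, a fixed instance with a uniformly random label is neutral.

**Corollary 10.** A learnable problem with a neutral distribution is of type I, III or IV$_\infty$. In particular, agnostic learning of a learnable binary class of infinite Littlestone dimension, proper or improper, admits a rate $\delta$ if and only if $n\delta(n)\to\infty$.

The proof is in Appendix A.4. To reach the remaining types, we must therefore destroy neutrality. We do so by allowing the learner to abstain for a fixed reward.

## 4 Examples of every type

Fix $q\in[0,1)$ and a countable set $V$. Let
$$\mathcal Z=V\cup\{\star\},\qquad\mathcal H=\mathcal H_0=V\cup\{\bot\}.$$
The loss is $1-g$ for a *gain* $g$. Abstaining earns $g(\bot,z)=q$ for every $z$. The blank record earns $g(h,\star)=0$ for every $h\in V$. We write $\hat g(h)$ for the empirical gain. When $q=0$, the point mass at $\star$ is neutral.

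In the **mode problem**, $V=\mathbb N$ and $g(h,z)=\mathbf 1\{h=z\}$ for $h,z\in V$.

For the **location problem**, choose for each integer $r\ge1$ a finite connected 3-regular graph $\Gamma_r$ of girth greater than $8r$ (Erdős and Sachs, 1963). Let $V$ be the disjoint union of their vertex sets. With $d$ the graph distance, put
$$g(h,z)=\big(1-d(h,z)/r\big)_+\qquad\text{for }h,z\in\Gamma_r,$$
and $g(h,z)=0$ for vertices of different graphs. By the girth condition, a non-backtracking path of length at most $4r$ in $\Gamma_r$ is the unique geodesic between its endpoints. Hence every ball of radius $2r$ is an isometrically embedded tree.

| | $q=0$ | $0<q<1$ |
|---|---|---|
| Mode | type III | type II |
| Location | type IV$_\infty$ | type IV$_{1/q}$ |

Verifying this table completes the proof of Theorem 3.

### 4.1 The mode problem

**Proposition 11.** The mode problem is of type II if $q>0$, and of type III if $q=0$.

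*Proof.* Give weight $e^k$ to each $h\in V$ that occurs $k\ge1$ times in the sample, weight $e^{qn+\sqrt n}$ to $\bot$, and weight zero to everything else. Sample proportionally to these weights. Lemma 2(a), with $a=1$ and $b=e$, shows that this is $(3,e^{1-qn-\sqrt n})$-DP.

There are at most $n+1$ candidates, and they include an empirical maximizer. By Lemma 2(b), the expected excess empirical risk is at most $n^{-1/2}+n^{-1}\log(n+2)$. Also,
$$\mathbb E\sup_h|\hat g(h)-\mathbb E\hat g(h)|\le\Big(\sum_h\operatorname{Var}\hat g(h)\Big)^{1/2}\le n^{-1/2}.$$
So the error tends to zero, and a rate with $c(\delta)=0$ and $s(\delta)=q$ is admissible.

If $\mathcal D$ is the point mass at $j\in\mathbb N$ and $t<1-q$, then $G_{\mathcal D,t}=\{j\}$. Thus (B) fails, and the problem is not of type I. For $q>0$, only type II remains. For $q=0$, Corollary 10 leaves only type III. ∎

### 4.2 The location problem: sufficiency

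**Theorem 12 (Every critical constant occurs).** The location problem is of type IV$_{1/q}$, where $1/0=\infty$.

In a tree with a public root, an estimate can be rounded toward the root. Each record then supports only a few candidates, and negligible $\delta$ suffices. A graph of large girth looks like a tree but has no root. Our learner obtains one by exposing a single record from the best cluster. That cluster contains more than $qn$ records whenever it beats abstention, so each record is exposed with probability at most $1/(qn)$.

For a vertex $o\in\Gamma_r$, let $v_o(Z)=\max\{\hat g(h):d(o,h)\le r\}$.

**Lemma 13 (Learning from a public root).** Fix $0<\alpha<1$. There are $\epsilon_n\to0$, $b_n=o(1/n)$ and $\xi_n\to0$ such that, for every $o\in V$, some $(\epsilon_n,b_n)$-DP algorithm $\mathcal B_o$ satisfies
$$\mathbb E_{h\sim\mathcal B_o(Z)}\,\hat g(h)\ge v_o(Z)-2\alpha-\xi_n\qquad\text{for all }Z\in\mathcal Z^n.$$

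The proof is in Appendix A.5.

**Lemma 14 (Sufficiency).** For the location problem, $\varphi(1/q)=0$.

*Proof.* Suppose first that $q>0$. Let $v=\max_{h\in\mathcal H}\hat g(h)$. The maximum exists because only finitely many vertices have positive empirical gain. Define
$$w_i=e^{-\sqrt n\,(v-v_{z_i}(Z))}\quad(z_i\in V),\qquad w_\bot=qn\,e^{-\sqrt n\,(v-q)}.$$
The algorithm samples from the normalization of
$$\nu_Z(E)=w_\bot\mathbf 1\{\bot\in E\}+\sum_{i:\,z_i\in V}w_i\,\mathcal B_{z_i}(Z)(E).$$

*Mass.* We claim that $\nu_Z(\mathcal H)\ge qn$. If $v=q$, then $w_\bot=qn$. Otherwise some vertex $h^*\in\Gamma_r$ has $\hat g(h^*)=v>q$. More than $qn$ records then lie within distance $r$ of $h^*$, and each of them has $w_i=1$.

*Privacy.* Let $Z,Z'$ differ in record $j$. The quantity $v$, and each $v_o$ for fixed $o$, changes by at most $1/n$. So $w_\bot$ and each $w_i$ with $i\ne j$ change by a factor of at most $e^{2/\sqrt n}$. For $i\neq j$ the root $z_i$ is unchanged, so the privacy of $\mathcal B_{z_i}$ applies. Every $w_i$ is at most $1$, so the $j$th term has mass at most $1$, and
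$$\nu_Z(E)\le e^{\epsilon_n+2/\sqrt n}\,\nu_{Z'}(E)+nb_n+1.$$
By Lemma 2(a), the algorithm is $\big(o(1),\frac{1+o(1)}{qn}\big)$-DP.

*Accuracy.* Since $xe^{-\sqrt nx}\le1/(e\sqrt n)$ for $x\ge0$,
$$\frac{w_\bot(v-q)+\sum_iw_i\,(v-v_{z_i}(Z))}{\nu_Z(\mathcal H)}\le\frac1{q\sqrt n}.$$
With Lemma 13, the expected excess empirical risk is at most $2\alpha+o(1)$, uniformly in $Z$. By stability, the error is also at most $2\alpha+o(1)$. Hence $\varphi(C)=0$ for every $C>1/q$, and $\varphi(1/q)=0$ by continuity.

For $q=0$, use the learner for a small $q'>0$. The two losses differ by at most $q'$, so $\varphi(\infty)\le2q'$. Let $q'\to0$. ∎

### 4.3 The location problem: necessity

We place the data on a short random path. The learner cannot predict how the path continues beyond the observed records. So the projection of an accurate output onto the path must lie essentially between them. For some placements of $k$ records, a private algorithm achieves this with probability at most about $k\delta$.

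**Lemma 15 (Necessity).** For the location problem, $\varphi(C)\ge(p-q)(1-pC)$ for all $0<C<\infty$ and $q<p\le1$.

*Proof.* Let $\mathcal A$ be an $(\epsilon,\delta)$-DP $n$-sample algorithm, and let $0<\eta<(p-q)/2$. Constants in $O(\eta)$ may depend on $n$ and $\epsilon$. Choose integers $L$ and $J$ with $2^{-L}\le\eta$ and $J\ge n^2/\eta$. Let $M$ be a large multiple of $L$, specified in Step 1, and put $r=\lceil M/\eta\rceil$.

Let $x=(x_0,\dots,x_M)$ be a uniformly random non-backtracking path in $\Gamma_r$. If $h$ is a vertex within distance $r$ of the path, then $h$ and the path lie in the tree of radius $2r$ around $x_0$. In this case let $\tau$ be the index of the unique path vertex nearest to $h$. For every other hypothesis, put $\tau=\infty$.

For a set $S\subseteq\{L,2L,\dots,M\}$ of size $k\in[n]$, consider the following experiment. Draw $x$, arrange the records $(x_s)_{s\in S}$ and $n-k$ blanks in uniformly random order, and run $\mathcal A$. Let $P_S$ be the resulting law of $\tau$. If $S'$ is obtained from $S$ by replacing one element, we can use the same path and matching orders in both experiments. This gives
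$$P_S(E)\le e^\epsilon P_{S'}(E)+\delta.\tag{5}$$

*Step 1: a homogeneous set.* For each $k\in[n]$, color the subset $U=\{u_0<\dots<u_k\}$ of $\{L,2L,\dots,M\}$ by the vector
$$\Big(\big\lfloor P_{U\setminus\{u_j\}}(\tau\le u_j)/\eta\big\rfloor\Big)_{j=0}^k .$$
The number of colors depends only on $n$ and $\eta$. By Ramsey's theorem, we can choose $M$ in advance so that some set $W$ of size $J+2$ is homogeneous for all $n$ colorings.

Thus for each $k$ there are numbers $F_0,\dots,F_k$ with the following property. If $S\subset W$ has size $k$, and $t\in W\setminus S$ exceeds exactly $j$ elements of $S$, then
$$F_j\le P_S(\tau\le t)<F_j+\eta.\tag{6}$$

*Step 2: each record contributes about $\delta$.* Fix $1\le j\le k$. Since $|W|\ge n+3$, we can choose $S=\{s_1<\dots<s_k\}$ and $t,t',s'$ in $W$ with
$$s_{j-1}<t<s_j<t'<s'<s_{j+1},$$
omitting $s_0$ and $s_{k+1}$ where they appear. Let $S'$ be $S$ with $s_j$ replaced by $s'$. By (6),
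$$P_S(t<\tau\le t')\ge F_j-F_{j-1}-\eta,\qquad P_{S'}(t<\tau\le t')\le\eta.$$
Now (5) gives $F_j-F_{j-1}\le\delta+(e^\epsilon+1)\eta$.

Let $W^\circ$ be $W$ without its minimum and maximum. Summing over $j$ and using (6) again, every $S\subseteq W^\circ$ of size $k$ satisfies
$$P_S(\min W<\tau\le\max W)\le F_k+\eta-F_0\le k\delta+O(\eta).$$

*Step 3: the learner cannot extrapolate.* Let $S=\{s_1<\dots<s_k\}\subseteq W^\circ$. Condition on the segment of the path from index $s_1$ to index $s_k$, and on the output $h$. The next $L$ steps of the path are still uniform among at least $2^L$ continuations.

If $\max W<\tau<\infty$, then $\tau>s_k+L$, so these steps must be the first $L$ steps of the unique geodesic from $x_{s_k}$ to $h$. This has probability at most $2^{-L}\le\eta$. The law of the path is invariant under reversal, so the same argument gives $P_S(\tau\le\min W)\le\eta$. Altogether,
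$$P_S(\tau<\infty)\le|S|\,\delta+O(\eta).\tag{7}$$

*Step 4: the hard distribution.* Let $\mathcal D_x$ return $\star$ with probability $1-p$, and otherwise return $x_s$ for a uniform $s\in W^\circ$. The hypothesis $x_0$ has gain at least $p(1-M/r)\ge p-\eta$. A hypothesis with $\tau=\infty$ has gain at most $q$.

Draw $x$, and then draw $n$ records from $\mathcal D_x$. All records are blank with probability $(1-p)^n$. Some index repeats with probability at most $n^2/J\le\eta$. Outside these two events, conditioning on the set $S$ of sampled indices gives exactly the experiment that defines $P_S$. Since $\mathbb E|S|\le pn$, (7) yields
$$\mathbb P(\tau<\infty)\le pn\delta+(1-p)^n+O(\eta).$$
The error of $\mathcal A$ is at least its average excess risk over $x$, which is at least $(p-q-\eta)\,\mathbb P(\tau=\infty)$. Letting $\eta\to0$,
$$\operatorname{err}(\mathcal A)\ge(p-q)\big(1-pn\delta-(1-p)^n\big).$$
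Subsampling lets us send $n\to\infty$ while keeping both $n\delta=C$ and the error fixed. The lemma follows. ∎

*Proof of Theorem 12.* By Lemma 14, the problem is learnable and $\varphi(1/q)=0$. If $0<C<1/q$, choose $q<p<\min\{1,1/C\}$. Lemma 15 gives $\varphi(C)>0$. Hence $\lambda=1/q$. ∎

## 5 Conclusion and future work

We have determined exactly when two rates for $\delta$ give the same class of privately learnable problems. The conventions $\delta=1/n$, $\delta=n^{-2}$ and $\delta=e^{-\sqrt n}$ all agree. Exponential rates give a smaller class, which is still larger than that of pure privacy. Above $1/n$, every constant matters.

Two questions remain. For a problem of type II and a budget $\epsilon$ fixed in advance, Lemmas 8 and 9 place the critical exponent between $\rho\epsilon/4$ and $\epsilon$, but we do not know its exact value. Also, our problems with a finite critical constant use losses with infinitely many values. We do not know whether a $\{0,1\}$-valued loss can have one.

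## Appendix A: Proofs of technical results

### A.1 Proof of Lemma 2

(a) We have $\nu_{Z'}(\mathcal H)\le e^a\nu_Z(\mathcal H)+b\le e^{a+b/m}\nu_Z(\mathcal H)$. Therefore
$$\frac{\nu_Z(E)}{\nu_Z(\mathcal H)}\le\frac{e^a\nu_{Z'}(E)}{\nu_Z(\mathcal H)}+\frac bm\le e^{2a+b/m}\frac{\nu_{Z'}(E)}{\nu_{Z'}(\mathcal H)}+\frac bm .$$

(b) The normalizing constant is at least $me^{-\beta f_0}$, so $\mathbb E\,e^{\beta(f-f_0)}\le W/m$. Apply $e^{\beta y_+}\le1+e^{\beta y}$ and Jensen's inequality. ∎

### A.2 Proof of Lemma 5

For $T\subseteq[N]$, let
$$\mu_{Z,T}=N^{-n}\sum_{I\in([N]\setminus T)^n}\mathcal A(Z_I),$$
and let $f_{Z,T}$ be its density with respect to $\mu_Z$. The $\sigma$-algebra of $\mathcal H$ is countably generated, so these densities can be chosen jointly measurable in $(Z,h)$.

Let $\sigma_{Z,k}$ have density $\min_{|T|\le k}f_{Z,T}$ with respect to $\mu_Z$. It is the largest measure below every $\mu_{Z,T}$ with $|T|\le k$. Put $K=\lfloor\rho N\rfloor$ and
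$$\pi_Z=\frac{\sum_{k=0}^Ke^{ak}\sigma_{Z,k}}{\sum_{k=0}^Ke^{ak}} .$$
Then $\sigma_{Z,K}\le\pi_Z\le\mu_Z$, which includes property 1.

If $Z,Z'$ differ in record $i$, then $\mu_{Z,T\cup\{i\}}=\mu_{Z',T\cup\{i\}}\le\mu_{Z',T}$. Hence $\sigma_{Z,k}\le\sigma_{Z',k-1}$ for $k\ge1$. The terms of $\pi_Z$ with $k\ge1$ therefore sum to at most $e^a\pi_{Z'}$. The term with $k=0$ is at most $e^{-aK}\mu_Z$. This proves property 3.

For property 2, fix $Z$. Let $T(h)$ minimize $f_{Z,T}(h)$ over $|T|\le K$, with ties broken in a fixed order. Draw $I$ uniformly from $[N]^n$ and $h\sim\mathcal A(Z_I)$, and set
$$p_j=\mathbb P\big(h\in G\ \text{ and }\ I_1,\dots,I_j\notin T(h)\big).$$
Then $p_0=\mu_Z(G)$, and
$$p_n=\sum_{|T|\le K}\mu_{Z,T}\big(G\cap\{h:T(h)=T\}\big)=\sigma_{Z,K}(G).$$

Let $h'$ be the output of $\mathcal A$ after $I_j$ is replaced by a fresh uniform index. Applying privacy conditionally on all the indices gives
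$$p_{j-1}-p_j\le e^\epsilon\,\mathbb P\big(h'\in G,\ \ I_1,\dots,I_{j-1}\notin T(h'),\ \ I_j\in T(h')\big)+\delta.$$
The index $I_j$ is independent of $(h',I_1,\dots,I_{j-1})$, and this tuple has the same law as $(h,I_1,\dots,I_{j-1})$. So the probability on the right is at most $\rho p_{j-1}$. Thus $p_j\ge(1-e^\epsilon\rho)p_{j-1}-\delta$, and iterating proves property 2. ∎

### A.3 Proof of Lemma 7

Let $Q_Z$ be the output law of (4). Lemma 2(b), with $\beta=\frac14\log N$, gives for every $Z$
$$\mathbb E_{h\sim Q_Z}\big(\hat R(h,Z)-\hat R^*(Z)\big)_+\le t+\frac{4\log(1+1/m)}{\log N}.$$

Now let $Z\sim\mathcal D^N$. A draw from $\mu_Z$ uses at most $n$ records. Given their indices, it is independent of the other records. Hence
$$\mathbb E_Z\,\mathbb E_{h\sim\mu_Z}\big|R_{\mathcal D}(h)-\hat R(h,Z)\big|\le\frac nN+\frac1{\sqrt N}.$$
Since $Q_Z\le(N^{1/4}/m)\,\mu_Z$, the same expectation under $Q_Z$ is $o(1)$, uniformly in $\mathcal D$.

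For any fixed $h_0\in\mathcal H_0$,
$$\big(R_{\mathcal D}(h)-R_{\mathcal D}(h_0)\big)_+\le\big|R_{\mathcal D}(h)-\hat R(h,Z)\big|+\big(\hat R(h,Z)-\hat R^*(Z)\big)_++\big|\hat R(h_0,Z)-R_{\mathcal D}(h_0)\big|.$$
The last term has expectation at most $N^{-1/2}$. Take expectations and let $R_{\mathcal D}(h_0)\downarrow R^*_{\mathcal D}$. ∎

### A.4 Proof of Corollary 10

Let $\mathcal D_0$ be neutral, and put $\mathcal D_\theta=\theta\mathcal D+(1-\theta)\mathcal D_0$ for $0<\theta\le1$. Excess risk under $\mathcal D_\theta$ is exactly $\theta$ times excess risk under $\mathcal D$. Dilution therefore gives $\varphi(\theta C)\le\varphi(C)/\theta$. So $\lambda\in\{0,\infty\}$.

To exclude type II, suppose $\delta$ is admissible with budget $\epsilon$, and that $\delta(n)\le e^{-2bn}$ infinitely often for some $b>0$. Fix $\theta$ with $4\theta\epsilon\le b$. Given $t>0$, choose a large $n$ with $ne^{-bn}<1/4$ and an $(\epsilon,e^{-2bn})$-DP $n$-sample algorithm $\mathcal A$ of error at most $\theta t/2$.

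On $Z\sim\mathcal D_\theta^n$, the output lies in $G_{\mathcal D,t}$ with probability at least $1/2$. We can couple $Z$ with $Z'\sim\mathcal D_0^n$ so that, by Markov's inequality, they differ in at most $4\theta n$ records with probability at least $3/4$. By group privacy, the measure $\mu_t=\mathbb E\,\mathcal A(Z')$ satisfies
$$\mu_t(G_{\mathcal D,t})\ge\tfrac14e^{-bn}-ne^{-2bn}>0.$$
Since $\mu_t$ does not depend on $\mathcal D$, condition (B) holds and the problem is of type I.

For the last claim we use Alon et al. (2019, Corollary 2). A class of infinite Littlestone dimension has no $(\frac1{16},\frac1{16})$-accurate learner, proper or improper, that is $(0.1,\delta)$-DP with $\delta=O(1/(n^2\log n))$. In types I and III, the rate $e^{-\sqrt n}$ is admissible with budget $0.1$, which would give such a learner. Only type IV$_\infty$ remains. ∎

### A.5 Proof of Lemma 13

Let $o\in\Gamma_r$, and regard the ball of radius $2r$ around $o$ as a tree rooted at $o$. For a vertex $u$ of this tree, let $k_u$ count the records in its subtree, including those at $u$. Call $u$ *marked* if its depth is a positive multiple of $\lceil\alpha r\rceil$ and is at most $r$. Each record is counted by at most $1/\alpha$ marked vertices.

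Set $\psi_Z(o)=1$. For marked $u$, set
$$\psi_Z(u)=\mathbf 1\{k_u\ge1\}\,\min\big\{1,\ e^{(k_u-\alpha n)/\sqrt n}\big\},$$
and set $\psi_Z=0$ elsewhere. The algorithm $\mathcal B_o$ draws $u$ proportionally to $\psi_Z(u)\exp(n^{1/4}\hat g(u))$.

*Privacy.* The total weight is at least $1$. For neighbors $Z,Z'$, the weight of $u$ under $Z$ is at most $e^{2/\sqrt n}$ times its weight under $Z'$, unless $u$ is marked and its count drops from $1$ to $0$. There are at most $1/\alpha$ such vertices. Their total weight is at most
$$b_n=\alpha^{-1}\exp\big(1+n^{1/4}-\alpha\sqrt n\big)=o(1/n).$$
By Lemma 2(a), $\mathcal B_o$ is $(4/\sqrt n+b_n,\ b_n)$-DP.

*Accuracy.* Let $h$ attain $v_o(Z)$. Let $y$ be the last vertex on the geodesic from $o$ to $h$ for which $y=o$ or $k_y\ge\alpha n$. We claim that $\hat g(y)\ge\hat g(h)-\alpha$.

This is clear if $y=h$. Otherwise, let $y'$ be the next vertex toward $h$, so that $k_{y'}<\alpha n$. Every record $z$ with $g(h,z)>0$ lies in the tree. If it is outside the subtree of $y'$, its geodesic to $h$ passes through $y$, and so $g(y,z)\ge g(h,z)$. Fewer than $\alpha n$ records lie in that subtree, which proves the claim.

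Let $u$ be the last marked vertex on the geodesic from $o$ to $y$, or $o$ if there is none. Then $\psi_Z(u)=1$ and $d(u,y)\le\lceil\alpha r\rceil-1<\alpha r$. The gain is $(1/r)$-Lipschitz, so $\hat g(u)\ge v_o(Z)-2\alpha$.

Finally, the total mass of $\psi_Z$ is at most $1+n/\alpha$. Lemma 2(b), with $f=-\hat g$ and $m=1$, gives the lemma with $\xi_n=n^{-1/4}\log(2+n/\alpha)$. None of these bounds depends on $o$ or $r$. ∎
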